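# A Sharp Mixing Threshold for the Merging of Modules in Multiple Resolution Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract** The quality function $MQ_\lambda$ of Xu, Wang, Zhang and Zhang divides the modularity of each community by the $\lambda$-th power of its number of internal links. They proved that at $\lambda=1/2$ two modules in the weak sense score better apart than as their union. We extend this theorem to every $0<\lambda\le 1/2$, with a best possible hypothesis: each module sends less than a fraction $\mu_\lambda=1-2^{-\lambda/(1-\lambda)}$ of its degree outside. We then strengthen the conclusion from a comparison of two partitions to a property of every optimal partition. If communities without internal links score zero, no optimal community contains two disjoint such modules, whatever else it contains. If communities without internal links are forbidden, the same holds for modules with outgoing fraction at most $\mu_\lambda-\varepsilon$ and at least $K_\lambda\varepsilon^{-6}\Delta^2/L$ internal links. Here $L$ is the number of links of the network and $\Delta$ is its maximum degree. Explicit networks show that neither the threshold $\mu_\lambda$ nor, in the second case, the order $\Delta^2/L$ can be improved. All results concern simple undirected networks.

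**Keywords** Complex network; Community structure; Modularity; Resolution limit; Mixing parameter

## 1 Introduction

Many networks contain groups of nodes that keep most of their links to themselves. A standard way to find such groups is to maximize a quality function over all partitions of the nodes, and the best known quality function is the modularity of Newman and Girvan [1]. Fortunato and Barthélemy [2] showed that it has a resolution limit. In a network with $L$ links, modules with fewer than about $\sqrt{L/2}$ links may be merged, even if they are cliques joined by a single link.

Several remedies have been studied. One can add a resolution parameter [3, 4], although this has limits of its own [5, 6]. One can change the null model [7], or rescale the term of each community [8, 9, 10, 11]. Xu, Wang, Zhang and Zhang [12] took the last approach and introduced a family $MQ_\lambda$, $-1\le\lambda\le1/2$, in which $MQ_0$ is modularity. Their main theorem states that, in any network, replacing two weak modules in the sense of Radicchi et al. [13] by their union does not improve $MQ_{1/2}$.

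That theorem leaves two questions open. First, it concerns only the largest exponent, while the experiments in [12] succeed with much smaller ones. Second, it compares only two partitions. It does not exclude an optimal community that contains both modules together with other nodes.

In this paper we answer both questions for $0<\lambda\le1/2$. Firstly, we show that two modules score better apart whenever their mixing, that is, the fraction of their degree that points outside, is below $\mu_\lambda=1-2^{-\lambda/(1-\lambda)}$. The theorem of [12] is the case $\lambda=1/2$. Secondly, we describe the optimal partitions. The answer depends on the score of a community with no internal link, where the formula for $MQ_\lambda$ is undefined. If this score is zero, two disjoint modules below the threshold never share an optimal community. If such communities are forbidden, a hub can force two cliques together. We prove that, for mixing bounded away from the threshold, this happens only when one of the modules has $O(\Delta^2/L)$ links, where $\Delta$ is the maximum degree. Thirdly, we determine enough about the optimal partitions of two families of networks to show that $\mu_\lambda$ and the order $\Delta^2/L$ are sharp. Finally, we compare these results with recent work, and obtain the corresponding sharp threshold for the scaled null-adjusted persistence of [11].

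## 2 The multiple resolution quality function

Networks are finite, simple and undirected, with no isolated nodes. They need not be connected. For a set $S$ of nodes, let $l(S)$ be the number of links inside $S$, let $v(S)$ be half the total degree of $S$, and let $\bar S$ be its complement. For disjoint $S$ and $T$, let $e(S,T)$ be the number of links between them. Thus $v(S)=l(S)+e(S,\bar S)/2$. Put

$$q(S)=l(S)-\frac{v(S)^2}{L},\qquad f(S)=\frac{q(S)}{l(S)^\lambda}. \tag{2.1}$$

The function of [12] assigns to a partition the value $MQ_\lambda=\frac1L\sum_S f(S)$, summed over its communities. For disjoint sets,

$$q(S\cup T)=q(S)+q(T)+e(S,T)-\frac{2v(S)v(T)}{L}. \tag{2.2}$$

Throughout, $0<\lambda\le1/2$. For $\lambda\le0$ no positive mixing threshold exists, since merging two linked sets with internal links is profitable once $L$ is large enough.

Formula (2.1) is undefined when $l(S)=0$, and [12] does not say what is meant in this case. We treat both natural choices.

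- Under the **free convention**, $f(S)=0$ when $l(S)=0$. A node can then be left on its own at no cost.
- Under the **strict convention**, $f(S)=-\infty$ when $l(S)=0$. This is the limiting value of (2.1), and it forbids such communities.

We shall often split a set $C$ into two parts $A_1,A_2$, each containing a link. Write

$$a=\frac{l(A_1)}{l(C)},\qquad b=\frac{l(A_2)}{l(C)},\qquad s=\frac{v(A_1)}{v(C)},\qquad x=\frac{v(C)^2}{L\,l(C)},$$

and define

$$\Phi(a,b)=a^{1-\lambda}+b^{1-\lambda},\qquad \Psi(a,b,s)=s^2a^{-\lambda}+(1-s)^2b^{-\lambda}.$$

Then

$$f(A_1)+f(A_2)-f(C)=l(C)^{1-\lambda}\,\Gamma,\qquad \Gamma=(\Phi-1)+x(1-\Psi). \tag{2.3}$$

## 3 Theoretical results

Following the terminology of [14], the *mixing* of a nonempty set $M$ is

$$\mu(M)=\frac{e(M,\bar M)}{2v(M)}=1-\frac{l(M)}{v(M)}.$$

A weak module [13] is exactly a set with $\mu(M)<1/2$. Let

$$\mu_\lambda=1-2^{-\lambda/(1-\lambda)}\in(0,\tfrac12],\qquad \Theta=\frac{2}{1-\mu_\lambda}=2^{1/(1-\lambda)}\in(2,4].$$

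We call $M$ a *$\lambda$-module* if $\mu(M)<\mu_\lambda$. Such a set satisfies

$$v(M)<2l(M),\qquad e(M,\bar M)<v(M),\qquad e(M,\bar M)<(\Theta-2)\,l(M). \tag{3.1}$$

**Theorem 1.** *Let $0<\lambda\le1/2$, and let $M_1,M_2$ be disjoint $\lambda$-modules of any network.*

*(a) We have $f(M_1\cup M_2)<f(M_1)+f(M_2)$.*

*(b) Under the free convention, no community of an $MQ_\lambda$-optimal partition contains $M_1\cup M_2$.*

*(c) There is a constant $K_\lambda$, depending only on $\lambda$, with the following property. Suppose that $\varepsilon>0$ and*

$$\mu(M_i)\le\mu_\lambda-\varepsilon,\qquad l(M_i)\ge K_\lambda\,\varepsilon^{-6}\,\frac{\Delta^2}{L}\qquad(i=1,2).$$

*Then every set $C\supseteq M_1\cup M_2$ splits into two parts, each containing a link, with $f(A_1)+f(A_2)>f(C)$. Hence the conclusion of (b) also holds under the strict convention.*

A union of disjoint $\lambda$-modules is again a $\lambda$-module, so (a) extends by induction to any number of modules. Together with Theorem 6 below, part (b) gives the exact exponent needed for a given level of mixing.

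**Corollary 2.** *Use the free convention, and let $0<\mu\le1/2$ and $0<\lambda\le1/2$. The statement "in every network, no $MQ_\lambda$-optimal community contains two disjoint sets of mixing below $\mu$" holds if and only if*

$$\lambda\ \ge\ 1-\frac{1}{\log_2\big(2/(1-\mu)\big)}.$$

The right-hand side is about $0.13$ for $\mu=0.1$ and about $0.34$ for $\mu=0.3$. It equals $1/2$ for $\mu=1/2$.

We prepare the proof with three lemmas. They describe what happens when the remaining nodes $R=C\setminus(M_1\cup M_2)$ are shared between the two modules in proportions $t$ and $1-t$. Given numbers $l_1,l_2>0$ and $e,g_1,g_2,r\ge0$, put $l=l_1+l_2+e+g_1+g_2+r$ and

$$a(t)=\frac{l_1+tg_1+t^2r}{l},\qquad b(t)=\frac{l_2+(1-t)g_2+(1-t)^2r}{l}\qquad(0\le t\le1).$$

Both lie in $(0,1)$. Given also $v_1,v_2>0$ and $u\ge0$, put

$$s(t)=\frac{v_1+tu}{v_1+v_2+u},\qquad \sigma=\frac{v_1}{v_1+v_2}.$$

In a network these numbers will be

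$$l_i=l(M_i),\quad v_i=v(M_i),\quad e=e(M_1,M_2),\quad g_i=e(M_i,R),\quad r=l(R),\quad u=v(R). \tag{3.2}$$

**Lemma 3.** *Suppose that*

$$l_i+\tfrac12(e+g_i)\le v_i\le2l_i\qquad(i=1,2). \tag{3.3}$$

*Then $\Psi(a(\sigma),b(\sigma),\sigma)\le1$.*

*Proof.* Since $a,b<1$, it is enough to treat $\lambda=1/2$. By scaling and symmetry we may assume $v_1+v_2=1$ and $v_1\le v_2$, so that $\sigma=v_1$. Let $l_0=l-r$ and $Y_i=l_i/v_i+g_i\ge1/2$. By (3.3),

$$l_1+e+g_1\le2v_1-l_1\le\tfrac32v_1,\qquad l_2+g_2=Y_2-\frac{v_1l_2}{v_2}\le Y_2-\tfrac12v_1.$$

Hence $l_0\le Y_2+v_1$, and in the same way $l_0\le Y_1+v_2$. We claim that

$$l_0\Big(\frac{v_1^2}{Y_1}+\frac{v_2^2}{Y_2}\Big)\le1. \tag{3.4}$$

If $l_0\ge1$, then $Y_1\ge l_0-v_2\ge l_0v_1$ and likewise $Y_2\ge l_0v_2$, which gives (3.4). If $l_0<1$, then $l_0/Y_1\le2$ and $l_0/Y_2\le1+2v_1$. The left side of (3.4) is then at most

$$2v_1^2+(1-v_1)^2(1+2v_1)=1-v_1^2(1-2v_1)\le1.$$

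Now let $X_i=Y_i/v_i$, so that (3.4) reads $\sum_i v_i/X_i\le1/l_0$. The map $y\mapsto y/(1+ry)$ is increasing and concave. Therefore $\sum_i v_i/(X_i+r)\le1/(l_0+r)=1/l$. Since $a(\sigma)=v_1^2(X_1+r)/l$ and $b(\sigma)=v_2^2(X_2+r)/l$, the Cauchy–Schwarz inequality gives

$$\Psi=\sum_i v_i\sqrt{\frac{l}{X_i+r}}\le\Big(l\sum_i\frac{v_i}{X_i+r}\Big)^{1/2}\le1.\qquad\square$$

**Lemma 4.** *Suppose that $l_1\le l_2$ and $e+g_1\le(\Theta-2)l_1$.*

*(i) There is $t\in[0,1]$ with $\Phi(a(t),b(t))\ge1$ and $\Psi(a(t),b(t),t)\le1$.*

*(ii) If also (3.3) holds and $u\ge r+(g_1+g_2)/2$, there is $t\in[0,1]$ with $\Phi(a(t),b(t))\ge1$ and $\Psi(a(t),b(t),s(t))\le1$.*

*Proof.* Write $a=a(t)$, $b=b(t)$, $P(t)=\Psi(a,b,t)$ and $U(t)=(1-t)b^{-\lambda}$.

Firstly, we show that $P(t)\ge1$ and $U(t)\ge1$ together imply $\Phi\ge1$. Writing $\Phi=a\cdot a^{-\lambda}+b\cdot b^{-\lambda}$, we get

$$\begin{aligned}l(\Phi-1)&=l_1(a^{-\lambda}-1)+l_2(b^{-\lambda}-1)-(e+g_1)+tg_1a^{-\lambda}+g_2(U-1)+r(P-1)\\&\ge l_1\,(a^{-\lambda}+b^{-\lambda}-\Theta).\end{aligned}$$

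If $\Phi<1$, the convexity of $y\mapsto y^{-\lambda/(1-\lambda)}$ gives

$$a^{-\lambda}+b^{-\lambda}\ge2(\Phi/2)^{-\lambda/(1-\lambda)}>\Theta.$$

The previous inequality then yields $\Phi>1$, a contradiction.

Secondly, $P(0)=U(0)>1$ and $U(1)=0$. Let $t^*\in(0,1)$ be the first point at which $\min(P,U)=1$. On $[0,t^*]$ we have $\Phi\ge1$. Since $\lambda\le1-\lambda$, it follows that

$$a^\lambda+b^\lambda\ge1\qquad\text{on }[0,t^*]. \tag{3.5}$$

If $P(t^*)>1$, then $U(t^*)=1$. At $t^*$ this means $b^\lambda=1-t^*$, and $P(t^*)>1$ becomes $a^\lambda<t^*$. This contradicts (3.5). Hence $P(t^*)=1$, which proves (i).

Finally we prove (ii). We have $P>1$ on $[0,t^*)$, while $P(\sigma)\le1$ by Lemma 3. So $t^*\le\sigma$. As $s(t)$ is a convex combination of $\sigma$ and $t$, we obtain $s(t^*)\ge t^*$.

For fixed $t\le t^*$, the quadratic $y\mapsto\Psi(a,b,y)$ decreases up to the point $y_t=a^\lambda/(a^\lambda+b^\lambda)$. Its value there is $1/(a^\lambda+b^\lambda)$, which is at most $1$ by (3.5). If $s(t^*)\le y_{t^*}$, then $t^*$ satisfies (ii). If $s(t)=y_t$ for some $t\le t^*$, then that $t$ satisfies (ii).

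In the remaining case $s(0)>y_0$, by continuity. Put $l_2'=l_2+g_2+r$ and $v_2'=v_2+u$. The inequality $s(0)>y_0$ gives

$$\frac{v_2'}{v_1}<\Big(\frac{l_2'}{l_1}\Big)^\lambda\le\frac{l_2'}{l_1},$$

so $v_2'\le2l_2'$. The hypotheses also give $v_2'\ge l_2'+(e+g_1)/2$. Apply Lemma 3 with $l_2,v_2,e$ replaced by $l_2',v_2',e+g_1$, and with $g_1,g_2,r$ replaced by zero. It gives $\Psi(a(0),b(0),s(0))\le1$, so $t=0$ satisfies (ii). □

**Lemma 5.** *Let $C$ be the disjoint union of $M_1,M_2,R$, with the notation (3.2). Suppose that $l_1\le l_2$ and $\mu(M_1)\le\mu_\lambda-\varepsilon$, where $\varepsilon>0$. Put $\eta=l_1/l$. Then there is $t\in[0,1]$ such that*

$$\Phi(a(t),b(t))\ge(1+\varepsilon\eta)^{1-\lambda},\qquad \Psi(a(t),b(t),s_0)\le(1+\varepsilon\eta)^{-\lambda} \tag{3.6}$$

*with $s_0=t$. If also $\mu(M_2)\le\mu_\lambda-\varepsilon$, there is $t\in[0,1]$ such that (3.6) holds with $s_0=s(t)$.*

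*Proof.* Replace $e$ by $e+\varepsilon l_1$, and multiply $v_1,v_2,u$ by $1+\varepsilon/2$. This divides $a(t)$ and $b(t)$ by $1+\varepsilon\eta$ and leaves $s(t)$ unchanged. So it suffices to check that the new numbers satisfy the hypotheses of Lemma 4.

Since $1-\mu_\lambda+\varepsilon\le1$, we have $2v_1/l_1\le2/(1-\mu_\lambda+\varepsilon)\le\Theta-\varepsilon$. Hence

$$e+g_1+\varepsilon l_1\le2(v_1-l_1)+\varepsilon l_1\le(\Theta-2)l_1.$$

For the second assertion, $v_i\ge l_i\ge l_1$ and $l_i\ge(\frac12+\varepsilon)v_i$ give

$$l_i+\tfrac12(e+\varepsilon l_1+g_i)\le(1+\tfrac\varepsilon2)v_i\le2l_i.$$

The inequality $u\ge r+(g_1+g_2)/2$ holds in every network, and it survives the increase of $u$. □

*Proof of Theorem 1(a).* Label the modules so that $l_1\le l_2$, and apply the second assertion of Lemma 5 with $R=\emptyset$ and a small $\varepsilon>0$. The numbers $a(t),b(t),s(t)$ are then those of the split of $M_1\cup M_2$ into $M_1$ and $M_2$. Thus $\Phi>1>\Psi$, and (2.3) is positive. □

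*Proof of Theorem 1(b).* Suppose that an optimal community $C$ contains both modules. Write $y^+=\max(y,0)$. Any part of $C$ can be broken into single nodes, which score zero. Optimality therefore gives

$$f(C)\ge f(S)^++f(T)^+\qquad\text{for all disjoint }S,T\subseteq C. \tag{3.7}$$

We keep the notation (3.2), but now label the modules so that $f(M_1)\le f(M_2)$. Let $A=C\setminus M_2$ and $B=C\setminus M_1$.

*Case 1: $f(M_1)\le0$.* Then $v_1^2/L\ge l_1>v_1/2$, so $v(A)\ge v_1>L/2$. By (3.1),

$$e(M_2,A)<v_2<\frac{2v_2v(A)}{L}.$$

Hence (2.2) gives $q(C)<q(M_2)^++q(A)^+$. Dividing by $l(C)^\lambda$, we obtain $f(C)<f(M_2)^++f(A)^+$, contrary to (3.7).

*Case 2: $v(B)<e(M_1,B)$.* This says $v_2+u<e+g_1$. Since $e<v_2$ by (3.1), we get $u<g_1$. Therefore

$$\frac{l(A)}{v(A)}\ge\frac{l_1+u}{v_1+u}\ge\frac{l_1}{v_1},$$

and $A$ is a $\lambda$-module. Part (a), applied to $A$ and $M_2$, contradicts (3.7).

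*Case 3: $f(M_1)>0$ and $v(B)\ge e(M_1,B)$.* Let $\rho=e(M_1,B)/l_1$. By (3.1), $\rho<\Theta-2$ and $2v(B)\ge2\rho l_1\ge\rho v_1$. So

$$e(M_1,B)-\frac{2v_1v(B)}{L}\le\rho\,q(M_1),$$

and (2.2) gives $q(C)\le(1+\rho)q(M_1)+q(B)$. With $a=l_1/l(C)$ and $b=l(B)/l(C)$, this becomes

$$f(C)\le(1+\rho)a^\lambda f(M_1)+b^\lambda f(B).$$

Now $(1+\rho)a+b=1$, so the concavity of $y^\lambda$ gives

$$(1+\rho)a^\lambda+b^\lambda\le(2+\rho)^{1-\lambda}<\Theta^{1-\lambda}=2.$$

Since $f(M_1)>0$, we conclude that

$$f(C)<(1-b^\lambda)\cdot2f(M_1)+b^\lambda\big(f(M_1)+f(B)\big).$$

By (3.7), both $2f(M_1)\le f(M_1)+f(M_2)$ and $f(M_1)+f(B)$ are at most $f(C)$. Hence $f(C)<f(C)$, a contradiction. □

*Proof of Theorem 1(c).* Label the modules so that $l_1\le l_2$. Write $l=l(C)$, $v=v(C)$, $\eta=l_1/l$ and $\omega=\Delta/(2v)$. Each node carries at most a fraction $\omega$ of $v$.

We first fix constants that depend only on $\lambda$. Let $\eta_0=200^{-1/\lambda}$. Choose $c_1\in(0,1]$ such that

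$$(1+\varepsilon\eta_0)^{1-\lambda}-1\ge c_1\varepsilon,\qquad 1-(1+\varepsilon\eta_0)^{-\lambda}\ge c_1\varepsilon\qquad\text{for all }0<\varepsilon\le\tfrac12.$$

Let $c_2\ge1$ be a Lipschitz constant of $\Phi$ and $\Psi$ on $[\eta_0,1]^2\times[0,1]$ in the $\ell^1$ norm. Put $K_\lambda=(10c_2/c_1)^6$ and $\delta=c_1\varepsilon/(10c_2)\le1/20$. The hypothesis is then $l_1\ge\delta^{-6}\Delta^2/L$, and it implies

$$x\omega^2=\frac{\Delta^2}{4Ll}\le\delta^6\eta. \tag{3.8}$$

We need a split with $\Gamma>0$ in (2.3).

*Case 1: $\eta\le\eta_0$.* Here $\sqrt\eta\le\eta^\lambda\le1/200$. Let $B=C\setminus M_1$. By (3.1), $l(B)\ge(1-3\eta)l$ and $v_1/v\le2\eta$.

Order the nodes of $B$ by increasing ratio of their degree inside $B$ to their full degree. For an initial segment $T$, take $A_1=M_1\cup T$ and $A_2=B\setminus T$. By the choice of order, the number of links of $B$ that meet $T$ is at most $2l(B)v(T)/v(B)\le2ls$. Thus

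$$a\ge\eta,\qquad b\ge1-3\eta-2s.$$

Suppose that $s\le\sqrt\eta/12$. Using $(1-y)^{-1/2}\le1+2y/3$ for $0\le y\le1/4$, we get

$$\Psi\le\frac{s^2}{\sqrt\eta}+(1-s)^2+2\eta+\frac{4s}3\le1+2\eta-\frac s2.$$

Also $\Phi\ge\eta^{1-\lambda}+b\ge200\eta+b$. Hence

$$\Gamma\ge197\eta-2s+x\Big(\frac s2-2\eta\Big). \tag{3.9}$$

If $x\le8$, take $T=\emptyset$. Then $s\le2\eta\le\sqrt\eta/12$, and (3.9) gives $\Gamma\ge177\eta>0$.

If $x>8$, take the shortest segment with $s\ge8\eta$. By (3.8), $\omega\le\delta^3\sqrt\eta$, so $s\le8\eta+\omega\le\sqrt\eta/12$. Moreover $x(s/2-2\eta)\ge xs/4\ge2s$. So (3.9) gives $\Gamma\ge197\eta>0$.

*Case 2: $\eta>\eta_0$.* Let $W$ be the set of nodes of $C\setminus(M_1\cup M_2)$ with more than $\delta^2l$ neighbours in $C$. Then $|W|\le2/\delta^2$. Consider the decomposition of $C$ into $M_1$, $M_2'=M_2\cup W$ and the remaining set $R'$.

If $W=\emptyset$, choose $t$ and $s_0=s(t)$ by the second assertion of Lemma 5. If $W\ne\emptyset$, choose $t$ and $s_0=t$ by its first assertion, applied to $M_1,M_2',R'$. In the latter case $\Delta>\delta^2l$, so

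$$v(M_1)+v(M_2')\le2l+\frac{|W|\Delta}{2}\le\frac{3\Delta}{\delta^2}=\frac{6\omega v}{\delta^2}.$$

In both cases, therefore,

$$|s(t)-s_0|\le\frac{6\omega}{\delta^2},\qquad \Gamma(a(t),b(t),s_0)\ge c_1\varepsilon(1+x).$$

Start from $A_1=M_1$ and $A_2=M_2'$. Independently place each node of $R'$ in $A_1$ with probability $t$, and in $A_2$ otherwise. The resulting $a,b,s$ have means $a(t),b(t),s(t)$, and always $a,b\ge\eta_0$.

We use the following consequence of the Efron–Stein inequality [15, Chapter 3]. If changing the $i$-th of several independent variables changes a function by at most $z_i$, then the function has variance at most $\frac12\sum_i z_i^2$. For $a$ and for $b$ we can take $z_i\le\delta^2$ with $\sum_i z_i\le2$. For $s$ we can take $z_i\le\omega$ with $\sum_i z_i\le1$. The standard deviations of $a,b,s$ are thus at most $\delta,\delta,\sqrt\omega$, and

$$\mathbb E\,\Gamma\ge c_1\varepsilon(1+x)-c_2\Big(2\delta(1+x)+x\sqrt\omega+\frac{6x\omega}{\delta^2}\Big).$$

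By (3.8),

$$x\omega\le\sqrt x\,\delta^3\le(1+x)\delta^3,\qquad x\sqrt\omega\le x^{3/4}\delta^{3/2}\le(1+x)\delta.$$

Hence $\mathbb E\,\Gamma\ge(1+x)(c_1\varepsilon-9c_2\delta)>0$, and some outcome has $\Gamma>0$. □

## 4 Extremal networks

The following two families show that Theorem 1 is sharp. In each case we compare a reference partition with all other partitions.

### 4.1 Paired cliques

For integers $1\le k\le m$ with $m\ge2$, let $H$ consist of two cliques on $m$ nodes joined by a $k$-regular bipartite graph. Then $H$ is regular of degree $D=m-1+k$, and each clique has mixing $\nu=k/D$. Our network consists of $n$ disjoint copies of $H$. The argument below bounds the expansion of $H$, as Louf, McDiarmid and Skerman [16] do in deciding when ordinary modularity splits a component.

**Theorem 6.** *Let $0<\lambda\le1/2$. If $\nu>\mu_\lambda$ and $n>2/(\nu-\mu_\lambda)$, then under either convention the unique $MQ_\lambda$-optimal partition consists of the $n$ copies of $H$. Consequently all three parts of Theorem 1 become false if $\mu_\lambda$ is replaced by a larger number.*

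*Proof.* Put $\gamma=\lambda/(1-\lambda)\le1$ and $\delta=\nu-\mu_\lambda$. For a nonempty set $S$ inside one copy of $H$, let $s=|S|/(2m)=v(S)/l(H)$ and $p=l(S)/v(S)$. We claim that

$$p\le s^\gamma\big(1-\delta(1-s)\big). \tag{4.1}$$

If $s\le1/2$, then

$$p\le\frac{|S|-1}{D}\le2s(1-\nu)\le(2s)^\gamma(2^{-\gamma}-\delta)\le s^\gamma(1-\delta).$$

If $s\ge1/2$, we use the fact that each node has $m-k$ non-neighbours in $H$. Each node of $H\setminus S$ therefore has at least $|S|-m+k\ge k|S|/m$ neighbours in $S$. This gives

$$p\le1-2\nu(1-s)\le s^\gamma-2\delta(1-s).$$

The last step holds because $1-2\mu_\lambda(1-s)$ is the chord of the concave function $s^\gamma$ on $[1/2,1]$. In both cases (4.1) follows.

Since $(1+\gamma)(1-\lambda)=1$ and $1-\lambda\ge1/2$, inequality (4.1) implies

$$\big(l(S)/l(H)\big)^{1-\lambda}=(sp)^{1-\lambda}\le s-\tfrac\delta2s(1-s). \tag{4.2}$$

Now let $S$ be any set containing a link. Put $s=v(S)/l(H)$ and $y=l(S)/l(H)\le s$. Then

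$$\frac{f(S)}{l(H)^{1-\lambda}}=y^{1-\lambda}-\frac{s^2}{ny^\lambda}\le y^{1-\lambda}-\frac{s^{2-\lambda}}n.$$

If $s\ge1$, this is at most $s(1-1/n)$. Equality requires $y=s=1$, which means that $S$ is a copy of $H$.

If $s<1$, add (4.2) over the copies that $S$ meets. By subadditivity, $y^{1-\lambda}\le s-\frac\delta2s(1-s)$. Using also $s^{2-\lambda}\ge s^2$, we get

$$\frac{f(S)}{l(H)^{1-\lambda}}\le s\Big(1-\frac1n\Big)-s(1-s)\Big(\frac\delta2-\frac1n\Big)<s\Big(1-\frac1n\Big).$$

A nonempty set without links also scores strictly less than $s(1-1/n)\,l(H)^{1-\lambda}$. The values of $s$ add up to $n$ in every partition, so the first assertion follows.

The possible values of $\nu$ are dense in $[0,1/2]$, and for $k=m$ they approach $1/2$ from above. So $\nu$ can be taken arbitrarily close to $\mu_\lambda$ from above. Finally, $\Delta^2/L\le2/n$, so the size condition in Theorem 1(c) holds for large $n$. □

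### 4.2 Two cliques and a hub

Take two cliques $M_1,M_2$ on $m\ge2$ nodes, and join each of them by one link to a new node $h$. Add $n+n'$ disjoint linked pairs of nodes, and join both nodes of $n$ of these pairs to $h$. The network is connected when $n'=0$.

**Theorem 7.** *Let $0<\lambda\le1/2$ and use the strict convention. There are constants $c,c'>0$, depending only on $\lambda$, with the following property. For every even $\Delta$ and every $L\ge2\Delta$ with $\Delta^2/L\ge c'$, some network with $L$ links and maximum degree $\Delta$ contains two disjoint cliques such that:*

- *each has at least $c\Delta^2/L$ internal links and exactly one outgoing link;*
- *both lie in the same community of every $MQ_\lambda$-optimal partition.*

*There are also arbitrarily large connected networks with two such cliques, each holding a fraction at least $c$ of all links.*

*Proof.* The set $C_0=M_1\cup M_2\cup\{h\}$ has $l_0=m(m-1)+2\le m^2$ links, and $v_0=v(C_0)=l_0+n$. Also $L=l_0+3n+n'$. Put $x=v_0^2/(Ll_0)$. We first show that every optimal partition places $M_1\cup M_2$ in the community of $h$, provided that

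$$16\le\lambda x\le l_0^\lambda/3-1. \tag{4.3}$$

The partition into $C_0$ and the pairs has total score

$$f(C_0)+n+n'-\frac{4n+n'}L\ \ge\ f(C_0)+n+n'-\frac43. \tag{4.4}$$

Consider any partition of finite score in which the community $C$ of $h$ misses $i\ge1$ clique nodes and contains $j$ nodes of the pairs. Then

$$l(C)\le l_0-\frac{i(m-1)}2+\frac{3j}2,\qquad v(C)\ge v_0-\frac{im}2.$$

The function $\phi(l,v)=l^{1-\lambda}-v^2/(Ll^\lambda)$ is concave for $l>0$. Indeed, the Hessian of $v^2l^{-\lambda}$ has nonnegative diagonal and determinant $2\lambda(1-\lambda)v^2l^{-2\lambda-2}\ge0$. At $(l_0,v_0)$, condition (4.3) and $v_0\le L$ give

$$16\,l_0^{-\lambda}\le\phi_l=l_0^{-\lambda}(1-\lambda+\lambda x)\le\tfrac13,\qquad -2l_0^{-\lambda}\le\phi_v\le0.$$

Bounding $\phi$ by its tangent plane and using $m-1\ge m/2$, we obtain

$$f(C)\le f(C_0)+\frac j2-3im\,l_0^{-\lambda}.$$

For each other community $S$, use $f(S)\le l(S)^{1-\lambda}$ and subadditivity over the cliques and pairs. The pairs contribute at most $n+n'-j/2$ in total. A group of $k$ nodes of a clique contributes at most $k^{2-2\lambda}\le km^{1-2\lambda}\le km\,l_0^{-\lambda}$. Since $m\,l_0^{-\lambda}\ge1$, the total score is at most

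$$f(C_0)+n+n'-2im\,l_0^{-\lambda}\le f(C_0)+n+n'-2.$$

This is less than (4.4), so the partition is not optimal.

It remains to choose the parameters. Given $\Delta$ and $L$, put $y=\Delta^2/(4L)\le\Delta/8$ and $n=\Delta/2-1$. Let $m$ be the largest integer with $l_0\le\lambda y/16$. For large $y$ we have $l_0\ge\lambda y/32$. Also $l_0\le\Delta/256$, so $n'=L-3n-l_0\ge0$, the maximum degree is $\Delta$, and $\Delta/2\le v_0\le\Delta$. Hence $16\le\lambda x\le128$, and (4.3) holds for large $y$. Each clique has $(l_0-2)/2$ links, which is of order $\Delta^2/L$.

For the connected examples, take $n'=0$ and $n=\lceil48l_0/\lambda\rceil$. Then $v_0\le L\le3v_0$, so $16\le\lambda x\le49$. Thus (4.3) holds for all large $m$, and $L$ is at most a constant multiple of $l_0$. □

## 5 Discussion

The closest earlier result is Theorem 1 of [12], which is our Theorem 1(a) at $\lambda=1/2$. The framework of two modules inside an arbitrary network goes back to [2]. The abstract of [12] makes the broader claim that $MQ_{1/2}$ optimization does not merge modules in any network. Read as a statement about all disjoint weak modules and all optimal communities, this claim is true under the free convention, by Theorem 1(b). It is false under the strict convention, by Theorem 7.

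Under the strict convention and for fixed $\varepsilon$, the worst-case resolution scale is of order $\Delta^2/L$. This is smaller than the scale $\sqrt L$ of modularity whenever $\Delta=o(L^{3/4})$. The size condition disappears altogether when $\Delta^2\le\varepsilon^6L/K_\lambda$.

Raising $\lambda$ above $1/2$ cannot extend Theorem 1(a) to mixing above $1/2$. In a complete network on $2m$ nodes, each half has mixing $m/(2m-1)$ and $q=-m/4$, while the whole network has $q=0$. The halves therefore score better merged for every exponent.

The nearest recent work is that of Avellone et al. [10, 11], who normalize by total degree. Up to a positive factor, their scaled null-adjusted persistence with parameter $\alpha=1-\kappa$ is the sum over communities of

$$\tilde f(S)=\frac{q(S)}{v(S)^\kappa}.$$

They derive the condition for merging two given clusters, and they evaluate it on caveman graphs [11, Propositions 1 and 4]. Removing one module from a community, as in Case 3 of the proof of Theorem 1(b), gives a sharp statement about all optimal partitions of all networks.

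**Proposition 8.** *Let $0<\kappa\le1$. No community of a partition maximizing $\sum_S\tilde f(S)$ contains two disjoint sets of mixing below $1-2^{-\kappa}$. This becomes false if $1-2^{-\kappa}$ is replaced by a larger number.*

The proof is in Appendix A. No convention or size condition is needed here, since the denominator never vanishes.

Our results concern merging only. Methods of high resolution may instead split large modules [6], and we do not claim that each $\lambda$-module is recovered as a community. We also do not claim that the power $\varepsilon^{-6}$ in Theorem 1(c) is optimal.

## 6 Conclusions

For $0<\lambda\le1/2$, the merging of modules under $MQ_\lambda$ is governed by the sharp mixing threshold $1-2^{-\lambda/(1-\lambda)}$. Below it, two disjoint modules always score better apart than as their union. If communities without links score zero, the two modules never share an optimal community. If such communities are forbidden and the mixing stays a fixed distance below the threshold, they can share one only when the smaller module has $O(\Delta^2/L)$ links, and this order is attained. Above the threshold, there are networks whose unique optimal partition merges all their cliques in pairs.

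## Appendix A: proof of Proposition 8

Let $C$ contain two such sets $M_1,M_2$, with $v(M_1)\le v(M_2)$. We split $C$ into $M_1$ and $B=C\setminus M_1$. Since $v^{2-\kappa}$ is superadditive, the null-model term $-v^{2-\kappa}/L$ does not decrease in total.

For the term $l/v^\kappa$, rescale all link counts so that $v(C)=1$, and put $t=v(M_1)\le1/2$. Both $l(M_1)$ and $l(B)$ exceed $2^{-\kappa}t$. Moreover $l(C)\le2t-l(M_1)+l(B)$. The gain is therefore at least

$$l(M_1)(t^{-\kappa}+1)+l(B)\big((1-t)^{-\kappa}-1\big)-2t\ >\ 2^{-\kappa}t\big(t^{-\kappa}+(1-t)^{-\kappa}\big)-2t\ \ge\ 0,$$

where the last step uses convexity. So $C$ is not a community of an optimal partition.

For sharpness, take the network of Section 4.1 with $\delta=\nu-(1-2^{-\kappa})>0$ and $n>1/\delta$. The proof of (4.1) applies with $\gamma=\kappa$. With $s$ and $y$ as in that section,

$$\frac{\tilde f(S)}{l(H)^{1-\kappa}}=\frac{y}{s^{\kappa}}-\frac{s^{2-\kappa}}n.$$

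For $s\ge1$ this is at most $s(1-1/n)$, with equality only for a copy of $H$. For $s<1$, adding (4.1) over the copies gives $y/s^\kappa\le s-\delta s(1-s)$, so the expression is strictly less than $s(1-1/n)$. The copies of $H$ thus form the unique optimal partition.

In [11] communities are required to be connected. This does not affect the result, since splitting a community into its connected components never lowers $\sum_S\tilde f(S)$. □
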